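# A SHORT CONVERGENCE PROOF FOR AN INTERIOR-POINT METHOD IN TRUSS DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jarre, Kočvara, and Zowe showed that every accumulation point of their long step primal-dual method, run with equal step lengths and no corrector, is optimal if the Newton matrices are nonsingular and the iterates are bounded. They verified both hypotheses for truss problems whose bar vectors span the displacement space. We give a short, self-contained proof of these results. Boundedness follows from two identities, and convergence from the observation that vanishing steps force strong centering. We correct one formula in the line search; as printed, it makes the theorem false. The "moderate" increase of the residuals, left undefined in the original, is taken to be a permitted increase whose size tends to zero with the duality gap. The conclusion of the theorem cannot hold without this last property.

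**Key words.** interior-point methods, global convergence, truss topology design, convex programming

**AMS subject classifications.** 90C25, 90C51, 74P05

## 1. Introduction.

**1.1. The model and the result.** We begin with the design problem behind the method. Only the formulas (1.1) and (1.2) are needed later.

A truss with $m$ potential bars of volumes $t_i\ge0$, $\sum t_i=1$, has to carry a load $f$. Its potential energy at a displacement $u$ is $\frac12\sum t_i\,u^TA_iu-f^Tu$, where $A_i$ is the stiffness matrix of bar $i$. We assume that

$$A_1,\dots,A_m\ \text{ are symmetric positive semidefinite and }\ \sum_{i=1}^m A_i\ \text{ is positive definite.}\tag{1.1}$$

For a single load one has $A_i=b_ib_i^T$, and (1.1) says that the $b_i$ span the displacement space. The volumes of the stiffest truss are the Lagrange multipliers of the convex program

$$\min_{u,\alpha}\ -\alpha-f^Tu\qquad\text{subject to}\qquad \tfrac12u^TA_iu+\alpha\le0,\quad 1\le i\le m;\tag{1.2}$$

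see Ben-Tal and Bendsøe [1] and Jarre, Kočvara, and Zowe [5].

The main theorem of [5] concerns a primal-dual method for smooth convex programs, with equal step lengths and no corrector. If the Newton matrices are nonsingular and the iterates are bounded, then accumulation points exist and are all optimal [5, Theorem 4.2]. Both hypotheses hold for (1.2) in the single load case [5, Lemma 4.1]. We prove both statements, with the line search interpreted as explained in section 2.3. The proof is simpler in three respects.

- Boundedness is read off from two identities. This replaces the longest argument of [5], which involves repeated subsequences, sets of nearly active bars, and a singular value estimate.
- If the method stalls, its own update rule keeps the centering parameter away from zero. This removes the case distinction on centrality and the step length bounds that [5] takes by analogy from [6].
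- No lower bound on the step is needed when the residual is small. A stalling run would have residuals that increase and yet tend to zero.

**1.2. Notation.** We write $\|\cdot\|$ for the Euclidean norm, $e=(1,\dots,1)^T$, $S=\operatorname{diag}(s)$, and $T=\operatorname{diag}(t)$. Inequalities between vectors are componentwise. The matrix $\nabla g(x)$ has columns $\nabla g_i(x)$. The iteration index is a superscript on vectors and a subscript on scalars, and it is often dropped.

**1.3. Outline.** Section 2 describes the method, and section 3 records the algebra specific to (1.2). Section 4 contains the convergence proof.

## 2. The primal-dual method.

Kojima, Megiddo, and Mizuno [6] proved global convergence of an infeasible interior-point method for linear programs by showing that the steps cannot become short while the iterates stay in a compact set away from the boundary. Nonlinear problems were treated by Kojima, Noma, and Yoshise [7], Wright and Ralph [9], El-Bakry et al. [2], and Wang, Monteiro, and Pang [8]. Recently, Hamad and Hinder [4] obtained complexity bounds for a feasible barrier method with line search. These papers use other step rules, and for the rules below we know of no proof besides that of [5]. Like [5], we take the compactness argument from [6].

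Consider the program

$$\text{minimize}\quad c^Tx\quad\text{subject to}\quad g(x)\le0,\tag{2.1}$$

where $c\ne0$ and $g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ are convex and of class $C^2$. (In [5] they are $C^3$.) The KKT conditions for $z=(x,s,t)$ are

$$c+\nabla g(x)t=0,\qquad g(x)+s=0,\qquad s^Tt=0,\qquad s,t\ge0.\tag{2.2}$$

They imply that $x$ is optimal. Indeed, $x$ is feasible and minimizes the convex function $y\mapsto c^Ty+t^Tg(y)$, so that $c^Ty\ge c^Tx+t^Tg(x)=c^Tx$ for all feasible $y$.

With the fixed weights $w_1=1/\|c\|$ and $w_2=1/(1+\|g(x^0)\|)$, put

$$\mathrm{res}_1=w_1\,(c+\nabla g(x)t),\qquad \mathrm{res}_2=w_2\,(g(x)+s),$$

$$\delta=\big(\|\mathrm{res}_1\|^2+\|\mathrm{res}_2\|^2\big)^{1/2},\qquad \nu=\|\mathrm{res}_1\|+\|\mathrm{res}_2\|,$$

$$\mu=\frac{s^Tt}{m},\qquad \gamma=w_1w_2\,s^Tt,\qquad \beta=\frac{\mu}{\min_i s_it_i}-1 .$$

We call $\delta$ the *residual* and $\gamma$ the *gap*; the latter is $\|\mathrm{res}_3\|_1$ in [5]. Note that $\delta\le\nu\le\sqrt2\,\delta$. With $H=\sum t_i\nabla^2g_i(x)$, the search direction $\Delta z$ solves

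$$\begin{pmatrix}H&0&\nabla g(x)\\ \nabla g(x)^T&I&0\\ 0&T&S\end{pmatrix}\begin{pmatrix}\Delta x\\ \Delta s\\ \Delta t\end{pmatrix}=\begin{pmatrix}-c-\nabla g(x)t\\ -g(x)-s\\ \sigma\mu e-St\end{pmatrix}.\tag{2.3}$$

**ALGORITHM 2.1** (the version analyzed in [5, section 4]).

INPUT: *A point $z^0$ with $s^0,t^0>0$ and $\beta_0\le60$.*

*For $k=0,1,\dots$:*

1. *Determine $\sigma_k$ as in section 2.1.*
2. *Solve (2.3) at $z^k$ with $\sigma=\sigma_k$.*
3. *Determine $\rho_k$ as in section 2.2, and set $z^{k+1}=z^k+\rho_k\Delta z$.*

The bound on $\beta_0$ is presupposed by the line search; the starting point of [5] has $\beta_0=0$. We omit the stopping test in order to study the infinite sequence.

**2.1. The centering parameter.** Call an iteration *guarded* if $\gamma<\nu/1000$, *relaxed* if $\gamma>\nu$, and *ordinary* in the remaining case. With any $\rho_{-1}\in[0,1)$, set

$$\sigma_k=\begin{cases}3/4&\text{if iteration }k\text{ is guarded},\\ 1/2&\text{if it is not guarded and }\beta_k>30,\\ \min\{0.6,\,(1-\rho_{k-1})^3\}&\text{otherwise.}\end{cases}\tag{2.4}$$

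**2.2. The line search.** Within an iteration, $s_i(\rho)$, $t_i(\rho)$, $\mu(\rho)$, and $\delta(\rho)$ denote values at $z+\rho\Delta z$. Without an argument they denote values at $\rho=0$. The first two block rows of (2.3) give

$$(\delta^2)'(0)=-2\delta^2.\tag{2.5}$$

Let $\lambda$ be the largest $\rho\le1$ with $s(\rho),t(\rho)\ge0$. If the iteration is not relaxed, then $\delta>0$. In that case let $\hat\rho$ be the largest number in $(0,1]$ such that $\delta(\cdot)$ decreases strictly on $[0,\hat\rho]$; this is the first local minimizer used in [5]. The relative reduction of the residual is

$$\bar\sigma=1-\delta(\hat\rho)/\delta(0).\tag{2.6}$$

The step $\rho_k$ is the largest number such that every $\rho\in[0,\rho_k]$ satisfies the following rules.

- **(L1)** $\rho\le(1-\sigma)\lambda$.
- **(L2)** $s_i(\rho)t_i(\rho)\ge\mu(\rho)/61$ for all $i$, that is, $\beta\le60$ along the step.
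- **(L3)** $\mu(\rho)\le\big(1-\tfrac12(1-\sigma)\rho\big)\mu$.
- **(L4)** $\rho\le\min\{\hat\rho,\bar\sigma\lambda\}$ if the iteration is not relaxed, and $\rho\le\rho^\circ$ if it is.
- **(L5)** $\delta(\rho)/\delta\le\mu(\rho)/\mu$ if the iteration is guarded.

Rules (L1), (L2), (L4), and (L5) are restrictions 2, 3, 1, and 4 of [5, section 2.4], and (L3) is [5, (4.1)]. The bound $\rho^\circ\in[0,1]$ expresses that a relaxed iteration may increase the residual moderately. It can be chosen in any way that has the following two properties.

- **(M1)** An increase is allowed: if $\rho^\circ<1$, then $\delta(\rho^\circ)>\delta(0)$.
- **(M2)** The increase is moderate: $\delta_{k+1}\le\omega(\gamma_k)$ in relaxed iterations, for some nondecreasing $\omega:(0,\infty)\to(0,\infty)$ with $\omega(\gamma)\to0$ as $\gamma\to0$.

For example, one may stop when $\delta(\rho)$ reaches $K\gamma$, for a fixed $K\ge1$.

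The rules are closed conditions that hold at $\rho=0$, so $\rho_k$ exists whenever (2.3) is solvable. By induction, $0<\sigma_k\le3/4$, $\rho_k<1$, $s^k,t^k>0$, and $\beta_k\le60$. By (L3), the gap is nonincreasing.

**2.3. Two points of interpretation.** First, [5, (2.17)] prints $\delta(\hat\rho)/\delta(0)$ in place of (2.6). The proof there uses $\bar\sigma=1$ for linear constraints, which agrees with (2.6) only. With the printed formula the theorem fails. To see this, take (1.2) with scalar $u$ and $m=A_1=f=1$, and start at $(u,\alpha,s,t)=(1,0,1,1)$. The iteration is ordinary. For every $\sigma$ we get $\Delta u=\Delta t=0$ and $\delta(\rho)=1-\rho$. The printed quotient is thus zero, and the method never leaves this infeasible point.

Second, the proof in [5] relies on the moderate increase, but the term is not defined there beyond the requirement that the residuals stay bounded. Conditions (M1) and (M2) are our definition. Remark 1 below shows that (M2) holds in every run for which the theorem is true.

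## 3. The structure of problem (1.2).

Here $x=(u,\alpha)$, $c=-(f,1)$, and $g_i(x)=\frac12u^TA_iu+\alpha$.

**3.1. Two identities.** Put

$$p=\sum_{i=1}^m t_iA_iu-f,\qquad q=g(x)+s,$$

so that $\mathrm{res}_1=w_1(p,\ e^Tt-1)$ and $\mathrm{res}_2=w_2q$. The quadratic terms cancel in $t^Tq-\frac12u^Tp$, which gives

$$\alpha\,e^Tt=t^Tq-s^Tt-\tfrac12(f+p)^Tu.\tag{3.1}$$

Adding the components of $q$ gives

$$\tfrac12u^T\Big(\sum_{i=1}^m A_i\Big)u+e^Ts=e^Tq-m\alpha.\tag{3.2}$$

At a KKT point, (3.1) is the classical relation between strain energy and the work of the load. Pairing residuals with iterates is also a familiar way to bound multipliers; see, e.g., Haeser, Hinder, and Ye [3].

**3.2. The Newton matrix.** Let $s,t>0$, and let $\Delta z$ solve (2.3) with zero right-hand side. The three block rows yield

$$\Delta u^T\Big(\sum_{i=1}^m t_iA_i\Big)\Delta u=\Delta s^T\Delta t=-\sum_{i=1}^m\frac{t_i}{s_i}\,\Delta s_i^2 .$$

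By (1.1), $\Delta u=0$ and $\Delta s=0$. The third row then gives $\Delta t=0$, and the second gives $\Delta\alpha=0$. Hence the matrix is nonsingular.

## 4. Convergence analysis.

The hypotheses of [5] are the following.

- **(A)** The matrix in (2.3) is nonsingular whenever $s,t>0$.
- **(B)** The sequence $(z^k)$ is bounded.

We first compare the residual with the gap. Then we verify (A) and (B) for the truss problem, and finally we show that the gap tends to zero.

**LEMMA 4.1.** *Let (A) and (M2) hold. Then $(\delta_k)$ is bounded, and $\gamma_k\to0$ implies $\delta_k\to0$.*

*Proof.* Enlarging $\omega$, we may assume $\omega(\gamma)\ge1000\gamma$. An ordinary iteration has $\delta_{k+1}\le\delta_k\le1000\gamma_k$ by (L4). Together with (M2) and (L5), this shows that every iteration satisfies

$$\delta_{k+1}\le\omega(\gamma_k)\qquad\text{or}\qquad\delta_{k+1}\le\delta_k\,\gamma_{k+1}/\gamma_k .$$

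Since the gap is nonincreasing, induction on $k$ gives

$$\delta_k\le\max\{\omega(\gamma_j),\ \delta_j\,\gamma_k/\gamma_j\}\qquad\text{for all }k\ge j.$$

For boundedness take $j=0$. If $\gamma_k\to0$, let first $k$ and then $j$ tend to infinity. ∎

**LEMMA 4.2.** *For problem (1.2) with (1.1), assumption (A) holds. Under (M2), so does (B).*

*Proof.* Section 3.2 proves (A). The row of (2.3) belonging to $\alpha$ reads $e^T\Delta t=1-e^Tt$, so $e^Tt^k$ stays between $1$ and $e^Tt^0>0$. In particular, $t$ is bounded along the iteration. So are $s^Tt$, by (L3), and $p$ and $q$, by Lemma 4.1. Now (3.1) and then (3.2) give

$$|\alpha|\le C(1+\|u\|),\qquad \|u\|^2+e^Ts\le C'(1+\|u\|),$$

with constants independent of $k$. Since $s>0$, these inequalities bound $u$, $s$, and $\alpha$. ∎

**THEOREM 4.3.** *Apply Algorithm 2.1 to (2.1), with the rules of sections 2.1 and 2.2, including (M1) and (M2). If (A) and (B) hold, then $(z^k)$ has accumulation points. Each of them satisfies (2.2), and its $x$-part is an optimal solution. For problem (1.2) with (1.1), the same is true without assuming (A) or (B).*

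*Proof.* By Lemma 4.2 we may assume (A) and (B), so accumulation points exist. It suffices to show that $\gamma_k\to0$, for then $\delta_k\to0$ by Lemma 4.1, and (2.2) follows by continuity. Suppose instead that $\gamma_k\to\gamma_*>0$.

By (L3), $\gamma_{k+1}\le(1-\rho_k/8)\gamma_k$, and hence $\rho_k\to0$. The last line of (2.4) therefore equals $0.6$ for large $k$. After discarding finitely many iterations, we have

$$\tfrac12\le\sigma_k\le\tfrac34 .\tag{4.1}$$

By (L2), the products $s_i^kt_i^k$ stay away from zero, so by (B) the iterates lie in a compact subset of $\{s,t>0\}$. On this set the inverse of the matrix in (2.3) is bounded, by (A) and continuity. Thus the directions are bounded, and $\lambda_k$ stays away from zero.

*Rules (L1)–(L3) do not stop short steps.* The third block row of (2.3) gives

$$s_i(\rho)t_i(\rho)=(1-\rho)s_it_i+\rho\sigma\mu+O(\rho^2),$$

uniformly in $k$. Averaging over $i$, and using $s_it_i\ge\mu/61$, we obtain

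$$\frac{\mu(\rho)}{\mu}=1-(1-\sigma)\rho+O(\rho^2),\qquad s_i(\rho)t_i(\rho)-\frac{\mu(\rho)}{61}\ge\frac{60}{61}\,\sigma\mu\rho+O(\rho^2).\tag{4.2}$$

In view of (4.1), there is an $\eta\in(0,1]$, independent of $k$, such that (L1)–(L3) hold on $[0,\eta]$.

*The residual tends to zero.* Fix $\epsilon>0$ and consider the iterations with $\delta_k\ge\epsilon$. The gradient of $\delta^2$ with respect to $z$ is uniformly continuous on bounded sets. By (2.5), there is thus an $\eta'\in(0,1]$, independent of $k$, such that $(\delta^2)'(\rho)\le-\frac32\delta_k^2$ on $[0,\eta']$. On this interval $\delta(\cdot)$ decreases strictly, and

$$\delta(\rho)\le\big(1-\tfrac34\rho\big)\delta_k .\tag{4.3}$$

If the iteration is not relaxed, it follows that $\hat\rho\ge\eta'$ and $\bar\sigma\ge\frac34\eta'$. If it is relaxed, then $\rho^\circ\ge\eta'$ by (M1). Also, (4.1) and (4.2) give $\mu(\rho)/\mu\ge1-\frac12\rho+O(\rho^2)$, so (4.3) implies (L5) on an interval independent of $k$. The steps in these iterations are therefore bounded away from zero. As $\rho_k\to0$, there are only finitely many such iterations. Hence $\delta_k\to0$.

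*The residual increases.* For large $k$ we now have $\nu_k\le\sqrt2\,\delta_k<\gamma_*\le\gamma_k$, so the iteration is relaxed. We also have $\rho_k<\eta$. The only rule left that can determine the step is $\rho\le\rho^\circ$, and so $\rho_k=\rho^\circ<1$. By (M1), $\delta_{k+1}>\delta_k\ge0$ for all large $k$. This contradicts $\delta_k\to0$. ∎

*Remark 1.* Condition (M2) is necessary. Suppose that (B) holds and that all accumulation points satisfy (2.2). Then $\delta_k\to0$. As the $\gamma_k$ are positive and nonincreasing, (M2) holds with

$$\omega(\gamma)=\gamma+\sup\{\delta_{k+1}:\gamma_k\le\gamma\},\qquad \sup\emptyset=0 .$$

If only (A), (B), and (M1) are assumed, the proof above still gives $\gamma_k\to0$. It follows that $\liminf\delta_k=0$, because either $\delta_k\le1000\gamma_k$ infinitely often, or $\delta_k/\gamma_k$ is eventually nonincreasing by (L5). So at least one accumulation point is optimal. We do not claim that boundedness of the residuals alone makes all of them optimal. The argument in [5] does not give this either. It uses (L5) to exclude nonoptimal accumulation points with zero gap, but (L5) places no restriction on a relaxed step.

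*Remark 2.* We have used the default constants of [5], as the proof there does. For other constants in the ranges allowed in [5], the interval in (4.1) becomes some $[\sigma_-,\sigma_+]\subset(0,1)$. The proof then applies with $\frac12(1-\sigma_+)$ in place of $\frac18$, and with $2-\sigma_-$ and $1-\sigma_-/2$ in place of the factors $\frac32$ and $\frac34$ leading to (4.3). The thresholds $1000$ and $61$ may be replaced by any numbers $\ge1$ and $>1$, respectively. The threshold $30$ plays no role.
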